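\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LM}{\textsf{ListMeans}}

\title{The Round Complexity of Clustered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of communication clustered federated learning needs when there is no warm start and the center sees only private messages or noisy aggregates. Suppose that there are $k$ separated clusters and polynomially many machines, each with $n\gtrsim\log k$ data points, and let $\Gamma=\log k/\log n$. For linear models the answer is $(1+o(1))\log\Gamma/\log\log\Gamma$, which is $(1+o(1))\log\log k/\log\log\log k$ when $n$ is polylogarithmic. This is fewer rounds than repeated squaring of moment tensors takes. The saving comes from a robust analogue of the Pl\"unnecke--Ruzsa inequality: in most rounds, the center can multiply the order of its moments by an unbounded factor without seeing more data. For general strongly convex losses with separation $\Delta$, the answer is $\Theta(\log(1/\Delta)\cdot\log\Gamma/\log\log\Gamma)$. The first factor is the cost of gradient descent with known clusters. The costs of optimization and clustering therefore multiply, and alternating between the two is optimal up to a constant. Our algorithm runs in polynomial time and needs only second moments of the gradients. Our lower bounds are information-theoretic.
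\end{abstract}

\section{Introduction}

Many learning systems are trained on data that never leave the users' devices. In federated learning (FL)~\citep{mcmahan}, a center machine broadcasts a request, waits for a cohort of devices to answer, and sees the answers in a protected form, typically a noisy sum. Devices are plentiful, but each holds little data and each round is slow.

When the users fall into hidden groups with different objectives, one wants a model for every group. This is clustered FL. \citet{ghosh} compare two designs for it. The first clusters the machines once and then trains. The second, the Iterative Federated Clustering Algorithm (IFCA), alternates between estimating cluster identities and taking gradient steps. They prove that IFCA converges geometrically, for linear models and for strongly convex losses, provided that it starts close to every true model. Two questions remain. How many rounds does it take to get that close from nothing? And does the problem itself force one to pay for clustering again and again as the optimization proceeds?

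In this paper we answer both questions. Let $k$ be the number of clusters, $n\gtrsim\log k$ the number of data points per machine, and $\Delta$ the separation between the true models, which lie in the unit ball. Put
\[
\Gamma=\frac{\log k}{\log n},\qquad \rho(x)=\frac{\log x}{\log\log x}.
\]
For protocols that use polynomially many machines, we prove the following.
\begin{itemize}
\item For linear models, $(1+o(1))\rho(\Gamma)$ rounds are necessary and sufficient for every fixed $\Delta$ (Corollary~\ref{cor:lin}).
\item For strongly convex losses, $\Theta(\log(1/\Delta)\,\rho(\Gamma))$ rounds are necessary and sufficient (Corollary~\ref{cor:sc}). In the worst case, each constant factor of progress in the optimization costs as many rounds as solving the entire linear problem.
\end{itemize}

The form of $\rho$ may be unexpected. A machine with $n$ points can locate its cluster once the center has a compressed description of the moments of order about $\Gamma$. Such a description has dimension up to $k$, so one round of polynomial size can measure only a constant tensor power of it. This suggests that $\Theta(\log\Gamma)$ rounds are needed. We show that they are not. The dimension never exceeds $k$, so in most rounds squaring increases it only slightly. In those rounds the center can predict a good description of a much higher power before measuring it.

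We treat $\Delta$, the noise level and the condition number as constants, and the degrees of our polynomials depend on them. The lower bounds require that individual data be protected, although very weak protection is enough. Without any, the machines could upload their data in one round.

\paragraph*{Notation}
We write $[r]=\{1,\dots,r\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. A contraction is a linear map of norm at most one. For an operator on $\R^h\otimes\R^h$, $\tr_2$ is the partial trace over the second factor; it preserves the semidefinite order $\preceq$. Logarithms are natural unless marked.

\section{Related Work}

\subsection{Clustered Federated Learning and Interaction}
Clustered FL was formulated by \citet{sattler}, \citet{mansour} and \citet{ghosh}. One-shot methods~\citep{dennis,armacki} let the center see individual local solutions and rely on large local data sets. For linear models, the warm start can be removed if some machines hold $\widetilde\Omega(k)$ points~\citep{su} or $\widetilde\Omega(\sqrt k)$ points~\citep{konga,jain}. Higher moments reduce this to a small power of $k$~\citep{kongb}. These works do not determine the number of rounds.

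Under local privacy, interaction is known to be necessary for masked parities~\citep{klnrs} and for large-margin classification~\citep{dagan}. Those are bounds against one round. Separations between more rounds are known for pointer chasing~\citep{jmr}. The one-round private $k$-means algorithm of \citet{chang} approximates the clustering cost, which does not identify our clusters because noise dominates that cost. We know of no published tight round bound for clustered FL.

\subsection{Latent Variable Problems}
Compressing moment tensors to the span of the $k$ components, by alternating tensor products with spectral projections, is due to \citet{liuli}. It was generalized by \citet{dk25} and used by \citet{cao} to learn mixtures of linear regressions in polynomial time. These methods raise the order by one in each adaptive stage. We take the compression step from them. Our decoder is related to the small covers of \citet{dk20}. The jump step appears to be new. It is modeled on the Pl\"unnecke--Ruzsa inequality, by which $|S+S|\le K|S|$ bounds the $J$-fold sumset by $K^J|S|$~\citep{taovu}. We also use product sketches~\citep{kar} and hyperplane hashing~\citep{charikar}; hashing is a standard tool in private clustering~\citep{nissim,chang}.

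The lower bounds draw on hiding by moment matching~\citep{dks}, on hypercontractive bounds for short messages~\citep{dudeja}, and on chains of smooth gates from optimization lower bounds~\citep{carmon}.

\section{Problem Formulation}\label{sec:form}

There are unknown distributions $\mathcal D_j$ with weights $p_j\ge 1/k$, so there are at most $k$ of them; we assume $k\ge3$. Each worker machine independently draws a hidden identity $j$ with probability $p_j$, and then $n$ i.i.d.\ points from $\mathcal D_j$. Given a loss $f(\theta;z)$ with $\theta\in\R^d$, let $\theta_j^*$ minimize $F^j(\theta)=\E_{z\sim\mathcal D_j}f(\theta;z)$.

\begin{assumption}\label{asm}
Each $F^j$ is $\lambda$-strongly convex and $L$-smooth, and $\kappa:=L/\lambda$. The minimizers satisfy $\|\theta_j^*\|\le1$ and $\|\theta_j^*-\theta_{j'}^*\|\ge\Delta$ for $j\ne j'$, where $\Delta\le1$. For $\|\theta\|\le1$ and $z\sim\mathcal D_j$, the gradient $\nabla f(\theta;z)$ has mean $\nabla F^j(\theta)$ and covariance at most $v^2I$.
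\end{assumption}

The \emph{linear model} has $x\sim\cN(0,I_d)$, $y=\ip{x}{\theta_j^*}+\cN(0,\sigma^2)$ with $\sigma\le1$, and $f=(y-\ip{x}{\theta})^2$. With minimizers as above, it satisfies Assumption~\ref{asm} with $\lambda=L=2$ and $v=6$. We bound the gradient variance in each direction, whereas \citet{ghosh} bound its trace. Ours is the regime of the linear model, where a machine with $n\ll d$ points cannot learn alone.

\begin{definition}
A \emph{channel} maps a machine's data $Z$ to a random message. It has \emph{leakage} at most $b$ if, for some probability measure $\pi$ and every $Z$, the message has a density $o\mapsto\psi_o(Z)$ with respect to $\pi$ such that $\int\psi_o(Z)^2\,\pi(do)\le e^b$.
\end{definition}

Examples are any message of $b$ bits, any $b$-locally differentially private message, and $\phi(Z)+\cN(0,I/b)$ for any $\phi$ with values in a Euclidean unit ball of any dimension.

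\begin{definition}
In each round of an \emph{$(m,b)$-protocol}, the center contacts at most $m$ new machines and, depending on everything it has seen, does one of the following. Either it assigns each machine a channel of leakage at most $b$ and receives all the messages, or it broadcasts a map $\phi$ into a unit ball and receives $\sum_i\phi(Z_i)+\cN(0,I/b)$. Computation and broadcasts are unrestricted.
\end{definition}

The second option is secure aggregation with Gaussian noise, and includes IFCA with clipped, noised updates. We take $b$ to be a positive integer. A protocol \emph{succeeds} if it outputs one vector per cluster, within $\Delta/5$ of that cluster's $\theta_j^*$. In the linear model this meets the initialization condition of \citet{ghosh}.

\section{Algorithm}\label{sec:alg}

The main subroutine, \LM, solves the following problem. Each machine in cluster $j$ holds $n$ i.i.d.\ vectors with mean $\mu_j$, where $\|\mu_j\|\le1$, and covariance at most $v^2I$. The center wants a list of polynomial size that approximates every $\mu_j$. The means need not be separated. The parameters are an accuracy $\delta$ and an integer $s\le\log k$.

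\subsection{Clustering by Repeated Squaring}\label{sec:square}
A machine splits its vectors into $8s$ groups of size $n_0=\lfloor n/(8s)\rfloor$. Each group gives a \emph{view} $g=(1,\text{group average})/\sqrt2\in\R^{d+1}$. Given $j$, the views are independent with mean $u_j=(1,\mu_j)/\sqrt2$, and $1/2\le\|u_j\|^2\le1$.

An \emph{encoder of order $t$} is a contraction $\Psi$ from $(\R^{d+1})^{\otimes t}$ to a Euclidean space. Its \emph{codes} are $a_j=\Psi(u_j^{\otimes t})$, and its \emph{moments} are
\[
M_1=\sum_jp_j\,a_ja_j^\top,\qquad M_2=\sum_jp_j\,(a_j\otimes a_j)(a_j\otimes a_j)^\top .
\]
A machine forms unbiased estimates of both by applying $\Psi$ to four disjoint sets of $t$ views. In one round, the center obtains symmetric estimates $\widehat M_1,\widehat M_2$ with operator-norm error at most $\tau$.

To \emph{compress} $\Psi$, let $E$ project onto the eigenvectors of $\widehat M_1$ with eigenvalue above $\tau$, and set $\Phi=E\Psi$. The range of $E$ is identified with $\R^h$, and $h\le k$ because $M_1$ has rank at most $k$. Conjugating the two estimates by $E$ and by $E\otimes E$ gives $\tau$-accurate estimates of the moments of $\Phi$. Replacing $\Psi$ by $\Phi\otimes\Phi$ and repeating reaches order $s$ in about $\log_2s$ rounds. We now do better.

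\subsection{Federated Clustering with Jumps (FCJ)}
With $C_0$ a large universal constant, set
\begin{gather*}
J=\Big\lceil\frac{\log s}{(\log\log s)^3}\Big\rceil,\qquad R_0=\Big\lceil\frac{\log s}{\log J}+C_0J\log J\Big\rceil,\qquad K=12J\,(k8^s)^{1/J},\\
\eta=\frac1{6J},\qquad\zeta=\frac{\eta^2}{16K^J},\qquad\tau=\frac{\zeta^2}{2k},\qquad\omega_{\ell,i}=3^\ell K^{-i}.
\end{gather*}

\paragraph{Jumps.}
The center grows a tree of compressed encoders. Consider a node $\Phi$ at depth $\ell$, with range $\R^h$ and estimates $\widehat M_1,\widehat M_2$. For $0\le i<J$, define spectral projectors and their product by
\[
U_i=\mathbf 1\{\widehat M_1\le(K\omega_{\ell,i})^2\},\qquad V_i=\mathbf 1\{\widehat M_2>(\omega_{\ell,i}/K)^2\},\qquad P_i=V_i(U_i\otimes I).
\]
Number the factors of $(\R^h)^{\otimes(J+1)}$ by $0,\dots,J$. Let $\cP_i=P_i^{(J)}\cdots P_i^{(1)}$, where $P_i^{(l)}$ applies $P_i$ to factors $0$ and $l$. Let $S$ have $Q$ independent rows of the form $Q^{-1/2}r_0\otimes\dots\otimes r_J$, where the $r_l\in\{\pm1\}^h$ are independent and uniform and $Q$ is a large polynomial. The $i$-th \emph{jump} is the map $\Sigma_i=S\cP_i/2$.

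\paragraph{The subroutine \LM.}
\begin{enumerate}
\item \emph{Tree.} The root is the compression of the identity, and has order $1$. A node of order $t\ge s$ is called a \emph{leaf}. Any other node $\Phi$ at depth less than $R_0$ has as children the compressions of
\[
\Phi\otimes\Phi\qquad\text{and, if }(J+3)t\le s,\qquad\Phi\otimes\Phi\otimes\big(\Sigma_i\,\Phi^{\otimes(J+1)}\big)\quad(0\le i<J).
\]
All nodes of one depth are processed in the same round.

\item \emph{Local decoding.} A machine picks a leaf $\Phi$, of order $t$ say, and a string $\beta\in\{0,1\}^t$, both uniformly. For $i=1,\dots,t$, it forms the matrix $W_i\succeq0$ with
\[
z^\top W_iz=\|\Phi(z_1\otimes\dots\otimes z_{i-1}\otimes z\otimes\,\cdot\,)\|_F^2
\]
and the projector $\Pi_i=\mathbf 1\{W_i>\tr(W_i)/D\}$, where $D$ is given in Lemma~\ref{lem:decode}. It sets $z_i=\Pi_ig_i$ if $\beta_i=0$, and $z_i=(I-\Pi_i)g_i$ otherwise. Finally it picks $i\in[t]$ uniformly and lets $Y$ be $\Pi_ig_i$ scaled to unit length (any unit vector if $\Pi_ig_i=0$).

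\item \emph{Hashing.} The center draws $k^{O(1)}$ cells, each an intersection of $O(\log k)$ random halfspaces through the origin. In one round it estimates $\E[Y\mathbf 1\{Y\in\text{cell}\}]$ for every cell. It lists the last $d$ coordinates of each estimate divided by the first.
\end{enumerate}

\paragraph{The full algorithm.}
Given an accuracy $\varepsilon\le\Delta/5$, put $\varepsilon_0=\varepsilon/(6\kappa)$ and $\delta=\varepsilon_0/(102\kappa)$. Let $T=1$ if $\kappa=1$, and $T=\lceil\kappa\log(2/\varepsilon_0)\rceil$ otherwise.

FCJ starts from $\Theta_0=\{0\}$. For $q=1,\dots,T$, and for all $\theta\in\Theta_{q-1}$ in parallel, it runs \LM\ on the vectors $(\theta-\nabla f(\theta;z)/L)/3$. The outputs, multiplied by $3$ and projected onto the unit ball, form $\Theta_q$.

In a last round, a machine \emph{approves} $\theta\in\Theta_T$ if, for every other $\theta'\in\Theta_T$, its median-of-means estimate of $\ip{\nabla F^j(\theta)}{\theta-\theta'}/\|\theta-\theta'\|$ is at most $2L\varepsilon_0$. The center keeps the candidates whose estimated approval rate is at least $1/(2k)$, and outputs a maximal subset of them with pairwise distances above $\Delta/2$.

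\subsection{Implementation of FCJ}\label{sec:impl}
The center only estimates means of bounded statistics. For a statistic $\phi\in[-1,1]$, a machine can send one sign with mean $\phi(Z)/3$. This message is $1$-locally private, and polynomially many of them give any inverse-polynomial accuracy. Noisy aggregation works equally well.

No large tensor is written down. A coordinate of $S\cP_i(x_0\otimes\dots\otimes x_J)$ equals $Q^{-1/2}\ip{r_0}{y_J}$, where $y_0=x_0$ and $y_l=(I\otimes r_l^\top)P_i(y_{l-1}\otimes x_l)$. Every encoder is therefore a tree of $O(t)$ linear and bilinear maps between spaces of polynomial dimension. Also, $z^\top W_iz$ is the mean squared norm of the output when the last $t-i$ inputs are independent sign vectors. It is computed by passing second-moment matrices up this tree. We count arithmetic operations, gradient evaluations and eigendecompositions.

\section{Theoretical Guarantees}\label{sec:theory}

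We begin with the guarantee for one call of the subroutine.

\begin{theorem}\label{thm:list}
For $\delta\in(0,1/100]$ and $v>0$ there is a constant $C$ with the following property. Suppose that $C\le s\le\log k$, $n\ge Csk^{C/s}$ and $\delta_0\in[e^{-k},1)$. Then \LM\ outputs at most $k^C$ vectors, and with probability at least $1-\delta_0$ every $\mu_j$ is within $17\delta$ of one of them. It takes $R_0+2=(1+o(1))\rho(s)$ rounds, and at most $(kd/\delta_0)^C$ machines and operations.
\end{theorem}

We prove Theorem~\ref{thm:list} in Appendix~\ref{app:list}. The idea is as follows. Every $\cP_i$ has polynomial Frobenius norm, so it can be sketched. Now fix a cluster. At each node, either some $\cP_i$ nearly preserves the tensor power of its code, or $O(\log J)$ squarings make that code better isolated by a factor of about $K$. The second case occurs at most $J$ times, because the cluster has weight at least $1/k$.

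With this theorem, we can state the guarantee of the entire algorithm, which is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asm} holds and fix $\varepsilon\in(0,\Delta/5]$. There is $C=C(\lambda,L,v,\varepsilon)$ such that, if $C\le s\le\log k$ and $n\ge Csk^{C/s}$, then FCJ is a $((kd)^C,1)$-protocol with $T(R_0+2)+1$ rounds and at most $(kd)^C$ operations. With probability at least $1-1/k$, it outputs one vector per cluster, within $\varepsilon$ of that cluster's $\theta_j^*$.
\end{theorem}

In both corollaries below, $d=k$, $n\ge C'\log k$, $b\le n$ and $\Gamma\to\infty$. The \emph{round complexity} of a class is the least number of rounds with which a $(k^A,b)$-protocol that knows the loss succeeds with probability $2/3$ on every instance. Here $A$ and $C'$ are any constants that are large enough for the class.

\subsection{Linear Models with Squared Loss}

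\begin{theorem}\label{thm:lin}
Let $A\ge1$, $r\ge1$, $d\ge k$ and $n\ge\log k$, and suppose that
\[
(2\cdot10^4Ar)^r\log(nb)\le\log k .
\]
There is a distribution over linear models, with $\Delta=\sigma=1$ and equal weights, such that the following holds for every $r$-round $(k^A,b)$-protocol that outputs at most $k^A$ vectors. With probability at least $1-1/k$, every output is at distance at least $1/2$ from every $\theta_j^*$.
\end{theorem}

Thus not even one cluster is found. The hard instance resembles the rotated benchmarks of \citet{ghosh}: its clusters are the images of one unknown model under a known group of orthogonal maps.

\begin{corollary}\label{cor:lin}
For every fixed $\Delta\in(0,1]$, the round complexity of the linear model is
\[
(1+o(1))\frac{\log\Gamma}{\log\log\Gamma}.
\]
\end{corollary}

\subsection{Strongly Convex Loss Functions}
For general losses FCJ clusters again at every gradient step. One might hope to overlap these phases and pay only $O(\log(1/\Delta)+\rho(\Gamma))$ rounds. The next theorem rules this out.

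\begin{theorem}\label{thm:sc}
There is a universal constant $c_*\in(0,1/4)$ with the following property. Let $A\ge1$, $r,T\ge1$, $d\ge k$ and $n\ge\log k$, and suppose that
\begin{equation}\label{eq:cond}
(2\cdot10^4ArT)^r\log(nb)\le\log k .
\end{equation}
There are a loss and a distribution over instances satisfying Assumption~\ref{asm}, with $(\lambda,L,v)=(\frac12,\frac32,1)$ and $\Delta=c_*^T$, such that the following holds for every $rT$-round $(k^A,b)$-protocol that outputs at most $k^A$ vectors. With probability at least $1-1/k$, every output is at distance at least $\Delta/2$ from every $\theta_j^*$.
\end{theorem}

\begin{corollary}\label{cor:sc}
For $(\lambda,L,v)=(\frac12,\frac32,1)$ and every fixed $\Delta\le c_*$, the round complexity under Assumption~\ref{asm} is
\[
\Theta\Big(\log\frac1\Delta\cdot\frac{\log\Gamma}{\log\log\Gamma}\Big),
\]
with universal implied constants once $\Gamma$ is large enough.
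\end{corollary}

We prove Theorems~\ref{thm:lin} and~\ref{thm:sc} together in Appendix~\ref{app:lower}, and the corollaries in Appendix~\ref{app:cor}. The instance in Theorem~\ref{thm:sc} chains $T$ linear instances, so that the gradient reveals each one only near the solution of the previous one. Its data points are very high-dimensional, which Assumption~\ref{asm} permits.

\section{Conclusions and Future Work}
We have determined the round complexity of private clustered FL for linear models up to a factor $1+o(1)$, and for strongly convex losses up to a constant. FCJ is meant to locate this limit. Its polynomials are large, and we have not tested it. Open problems include the optimal dependence on $\kappa$, protocols that contact the same machines repeatedly, and whether the costs also multiply for a standard loss such as logistic regression.

\appendix
\section*{Appendix}
Auxiliary symbols are local to each appendix.

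\section{Proof of Theorem~\ref{thm:list}}\label{app:list}

Since $s\ge C$, we may assume that $s$ and $J$ exceed any constant that depends on $\delta$. Orders at least double along each edge and stay below $2s$. Hence every depth $\ell$ satisfies $3^\ell\le4s^2\le2^s$. We have $K^J=k^{O(1)}$ and $R_0=(1+o(1))\rho(s)$, and the tree has at most $(J+1)^{R_0+1}\le s^2$ nodes.

\paragraph{Estimating the moments.}
For large $C$, a view satisfies $\E[gg^\top\mid j]\preceq2I$. So each coordinate of $\Psi(g_1\otimes\dots\otimes g_t)$ has conditional second moment at most $2^t$. An entry of $M_1$ or $M_2$ is the mean of a product of at most four conditionally independent coordinates, and this product has second moment at most $16^{2s}\le k^6$. Truncating it at level $x$ changes its mean by at most $k^6/x$. Polynomially many machines therefore give accuracy $\tau$ at a node, except with probability $\delta_0/(4s^2)$.

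\begin{lemma}\label{lem:jump}
Suppose that $\Psi$ is an encoder whose estimates are $\tau$-accurate. Then compression moves each code by at most $\zeta$. At the resulting node, $\|\cP_i\|_F^2\le k(2K^4)^J$ for each $i$. For a suitable $Q=k^{O(1)}/\delta_0$, except with probability $\delta_0/(4s^2)$,
\begin{equation}\label{eq:sketch}
\|\cP_i^\top S^\top S\cP_i-\cP_i^\top\cP_i\|\le1/8 .
\end{equation}
\end{lemma}

\begin{proof}
Before compression, $p_j\|(I-E)a_j\|^2\le\|(I-E)M_1(I-E)\|\le2\tau$. This gives the first claim.

Now consider the compressed encoder, write $\omega=\omega_{\ell,i}\ge K^{-J}$, and drop the index $i$. Since $\widehat M_2+\tau I\succeq0$, we have $V\preceq(K/\omega)^2(M_2+2\tau I)$. Codes have norm at most one, so $\tr_2M_2\preceq M_1$. Therefore
\[
\tr_2(P^\top P)=U(\tr_2V)U\preceq(K/\omega)^2\,U\big(\widehat M_1+(2k+1)\tau I\big)U\preceq2K^4I .
\]
In $\tr(\cP^\top\cP)$, only $P^{(J)}$ acts on factor $J$. Tracing out this factor removes $P^{(J)}$ at a cost of at most $2K^4$. Repeating for factors $J-1,\dots,1$ gives $\|\cP\|_F^2\le h(2K^4)^J$.

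Let $x=\cP^\top(r_0\otimes\dots\otimes r_J)$, so that $\E xx^\top=\cP^\top\cP$. Bonami's inequality states that $\E X^4\le9^q(\E X^2)^2$ for a polynomial $X$ of degree $q$ in independent signs~\citep{odonnell}. Together with Cauchy--Schwarz, it gives $\E\|x\|^4\le9^{J+1}\|\cP\|_F^4$. The matrix in~\eqref{eq:sketch} thus has mean squared Frobenius norm at most $9^{J+1}\|\cP\|_F^4/Q$, and Markov's inequality applies.
\end{proof}

Since $\|\cP_i\|\le1$, inequality~\eqref{eq:sketch} makes $\Sigma_i$ a contraction, so the children are again encoders. By induction on the depth, with probability at least $1-\delta_0/2$ all estimates are $\tau$-accurate and~\eqref{eq:sketch} holds for all jumps in the tree. We condition on such a tree.

\subsection{A Short Path for Every Cluster}

\begin{lemma}\label{lem:path}
For every $j$ there is a leaf $\Phi$, of some order $t\in[s,2s)$, with $\|\Phi(u_j^{\otimes t})\|\ge e^{-4t/J}\|u_j\|^t$.
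\end{lemma}

\begin{proof}
Take $j=1$, and write $\bar a=a_1/\|a_1\|$ for the current encoder. Call $P_i$ \emph{successful} if $\|P_i(\bar a\otimes\bar a)-\bar a\otimes\bar a\|\le3\eta$. In that case, telescoping shows that $\cP_i$ moves $\bar a^{\otimes(J+1)}$ by at most $3J\eta=1/2$. By~\eqref{eq:sketch},
\[
\|\Sigma_i\bar a^{\otimes(J+1)}\|^2\ge\tfrac14\big(\tfrac14-\tfrac18\big)>\tfrac1{36}.
\]
We will follow a path that uses only squarings and successful jumps.

\paragraph{Norm of the code.}
On any such path, both before and after each compression,
\begin{equation}\label{eq:norm}
\|a_1\|\ge e^{-4t/J}\|u_1\|^t\ge2^{-t}\ge4^{-s}.
\end{equation}
To see this, track $t^{-1}\log(\|u_1\|^t/\|a_1\|)$, which is initially zero. Squaring leaves it unchanged. A successful jump to order $t$ adds at most $(\log6)/t$. By induction, compression moves $a_1$ by at most $\zeta\le\eta^2\|a_1\|/16$, and so adds at most $\eta^2/(8t)$. Orders at least double, and every jump ends at an order of at least $J+3$. The total is at most $2(\log6)/(J+3)+\eta^2/4\le4/J$.

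\paragraph{Isolation.}
For $\alpha\le1$, call an encoder \emph{$(\alpha,\omega)$-isolating} if some vector $w$ satisfies
\[
\|w-\bar a\|\le\alpha\qquad\text{and}\qquad\sum_jp_j\ip{w}{a_j}^2\le\omega^2 .
\]
Let $\Phi$ be a node on the path at depth $\ell$, and let $\Phi'$ be the next node. We need three facts.

\emph{(a) If $\Phi\otimes\Phi$ is $(\alpha,\omega)$-isolating, then $\Phi'$ is $(\alpha+\eta^2/16,\omega+2\zeta)$-isolating.} A jump tensors the $j$-th code of $\Phi\otimes\Phi$ with a vector $x_j$, where $\|x_j\|\le1$ and $x_1\ne0$. Tensoring the witness with $x_1/\|x_1\|$ preserves both inequalities. For the compression, replace the witness $w$ by $Ew$. Its distance to the normalized code grows by at most $1-\|E\bar a\|\le\eta^2/16$. Each inner product changes by at most $\|w\|\zeta\le2\zeta$.

\emph{(b) If $\Phi$ is $(\alpha,\omega)$-isolating and $\omega\ge K^{-J}$, then $\Phi'$ is $(\alpha^2+\eta^2/16,3\omega)$-isolating.} Put
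\[
w'=\bar a\otimes\bar a-(\bar a-w)\otimes(\bar a-w)=w\otimes\bar a+(\bar a-w)\otimes w .
\]
Then $\|w'-\bar a\otimes\bar a\|\le\alpha^2$ and $|\ip{w'}{a_j\otimes a_j}|\le2|\ip{w}{a_j}|$. Now apply (a) and $2\zeta\le K^{-J}$.

\emph{(c) If $\Phi$ is $(\eta,\omega_{\ell,i})$-isolating with $i<J$, and $P_i$ is not successful, then $\Phi'$ is $(1-\eta^2/4,\omega_{\ell+1,i+1})$-isolating.} Write $\omega=\omega_{\ell,i}$ and let $w$ be a witness. Since $(K\omega)^2(I-U_i)\preceq M_1+2\tau I$,
\[
\|(I-U_i)w\|^2\le\frac{\omega^2+8\tau}{(K\omega)^2}\le\frac4{K^2}\le\eta^2 .
\]
Hence $\|(I-U_i)\bar a\|\le2\eta$. As $P_i$ is not successful, the vector $w'=(I-V_i)(\bar a\otimes\bar a)$ must have norm greater than $\eta$. Consequently
\[
\|w'-\bar a\otimes\bar a\|\le\sqrt{1-\eta^2}\le1-\eta^2/2,\qquad w'^\top M_2w'\le(\omega/K)^2+\tau\le(2\omega/K)^2 .
\]
Now apply (a) and $2\zeta\le\omega/K$.

\paragraph{The path.}
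Let $i(\ell)$ be the largest $i\le J$ such that the node at depth $\ell$ is $(\eta,\omega_{\ell,i})$-isolating. The value $i=0$ qualifies, with $w=\bar a$. The value $i=J$ does not, because by~\eqref{eq:norm} any witness has
\[
\sqrt{p_1}\,\ip{w}{a_1}\ge\tfrac12k^{-1/2}4^{-s}>2^sK^{-J}\ge\omega_{\ell,J}.
\]
By (b), $i(\ell)$ never decreases. The path takes jump $i(\ell)$ if $P_{i(\ell)}$ is successful and that child exists, and otherwise it squares. It stops at a leaf or at depth $R_0$.

Call a step a \emph{stall} if $P_{i(\ell)}$ is not successful. After a stall, apply (c) once and then (b) repeatedly. The map $\alpha\mapsto\alpha^2+\eta^2/16$ multiplies $1-\alpha$ by at least $3/2$ on $[3/4,1-\eta^2/4]$. It multiplies $\alpha$ by at most $13/16$ on $[\eta,3/4]$. So within $O(\log J)$ steps, either $i(\cdot)$ increases or the path ends. There are thus $O(J\log J)$ stalls.

There are at most $\log s/\log J$ jumps. Every remaining step is a squaring at an order above $s/(J+3)$, and there are $O(\log J)$ of these. For large $C_0$ the path has fewer than $R_0$ steps. It therefore ends at a leaf, where~\eqref{eq:norm} gives the claim.
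\end{proof}

\subsection{Local Decoding}
Jumps discard information, so different clusters may have similar codes at a leaf. The next lemma uses only that the leaf has small rank and keeps enough of the norm of $u_j^{\otimes t}$. Write $\bar u_j=u_j/\|u_j\|$.

\begin{lemma}\label{lem:decode}
Choose $c\in(0,1/2)$ with binary entropy at most $\delta^2/32$ nats, and let $D=(128k^{1/s})^{1/c}$. Suppose that $\gamma:=v^2/n_0\le\delta^2/D$. A machine in cluster $j$ that picks the leaf of Lemma~\ref{lem:path} has $\|Y-\bar u_j\|\le4\delta$ with probability at least $64^{-t}$.
\end{lemma}

The condition on $\gamma$ follows from $n\ge Csk^{C/s}$.

\begin{proof}
The decoder is invariant under scaling of the views. We may therefore assume that they have mean $u=\bar u_j$ and covariance at most $\gamma I$. For fixed $\beta$, let $X_\beta=\E[z_1\otimes\dots\otimes z_t]$. The projector $\Pi_i$ depends only on $\beta_{<i}$ and $g_{<i}$. Summing over $\beta_t,\dots,\beta_1$ in turn gives $\sum_\beta X_\beta=u^{\otimes t}$. Since $J$ is large,
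\begin{equation}\label{eq:split}
e^{-\delta^2t/64}\le\|\Phi(u^{\otimes t})\|\le\sum_\beta\|\Phi X_\beta\| .
\end{equation}
Call step $i$ \emph{good} if $\|(I-\Pi_i)u\|\le\delta$. Let $q$ be the maximum over $\beta$ of the probability that some step is good.

\paragraph{Strings with at least $ct$ ones.}
We have $\tr W_1=\|\Phi\|_F^2\le k$ and $\tr W_{i+1}=z_i^\top W_iz_i$. Given the past, $z_i^\top W_iz_i$ has mean at most $(1+\gamma)\tr W_i\le2\tr W_i$ if $\beta_i=0$. If $\beta_i=1$, its mean is at most $(1/D+\gamma)\tr W_i\le2\tr W_i/D$. So
\[
\|\Phi X_\beta\|^2\le\E\|\Phi(z_1\otimes\dots\otimes z_t)\|^2\le k2^tD^{-ct}\le64^{-t}.
\]
These strings contribute at most $4^{-t}$ to~\eqref{eq:split}.

\paragraph{Strings with fewer than $ct$ ones.}
There are at most $e^{\delta^2t/32}$ of them. For any random vectors $z$ and $x$, Cauchy--Schwarz in each coordinate of $x$ gives $\|\E[z\otimes x]\|^2\le\|\E zz^\top\|\,\E\|x\|^2$. Apply this given $g_{<i}$, with $z=z_i$ and $x=\E[z_{i+1}\otimes\dots\otimes z_t\mid g_{\le i}]$. Induction yields
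\[
\|X_\beta\|^2\le\E\prod_{i=1}^t\big(\|\Pi_i'u\|^2+\gamma\big),
\]
where $\Pi_i'$ is the projector applied at step $i$. Every factor is at most $1+\gamma$. If no step is good, at least $t/2$ factors are at most $1-\delta^2+\gamma\le(1+\gamma)e^{-\delta^2/2}$. As $\gamma\le\delta^2/8$, we get $\|X_\beta\|^2\le e^{-\delta^2t/8}+2^tq$.

Since $\Phi$ is a contraction,~\eqref{eq:split} now gives
\[
e^{-\delta^2t/64}\le4^{-t}+e^{-\delta^2t/32}+8^{t/2}\sqrt q ,
\]
so $q\ge16^{-t}$ for large $t$. The machine thus outputs at a good step with probability at least $2^{-t}16^{-t}/t$. Given the past, a good step has $\E\|\Pi_ig_i-u\|^2\le\delta^2+D\gamma\le2\delta^2$, because $\Pi_i$ has rank at most $D$. With conditional probability at least $1/2$, the error is at most $2\delta$ before normalization and at most $4\delta$ after it.
\end{proof}

\subsection{Hashing}
Fix $j$. By Lemma~\ref{lem:decode}, a random machine has $\|Y-\bar u_j\|\le4\delta$ with probability at least $q_0=64^{-2s}/(ks^2)=k^{-O(1)}$. Two unit vectors at distance $x$ both lie in a random halfspace with probability $H(x)/2$, where $H(x)=1-\frac2\pi\arcsin(x/2)$ is strictly decreasing. For a cell $\cC$ cut out by $N$ halfspaces, let
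\[
X=\mathbf 1\{\bar u_j\in\cC\}\,\E_Y\big[\mathbf 1\{Y\in\cC\}\,(5\delta-\|Y-\bar u_j\|)\big]\le1 .
\]
Then $\E X\ge2^{-N}\big(\delta q_0H(4\delta)^N-2H(5\delta)^N\big)$. For a suitable $N=O(\log k)$, this is at least $2x_0$ with $x_0=k^{-O(1)}$. So $X\ge x_0$ with probability at least $x_0$. Among $\lceil3k/x_0\rceil$ independent cells, every $j$ has such a cell, except with probability $ke^{-3k}\le\delta_0/4$.

Such a cell has mass at least $x_0$, and $\E[Y\mid Y\in\cC]$ is within $5\delta$ of $\bar u_j$. Estimate every $\E[Y\mathbf 1\{Y\in\cC\}]$ to accuracy $\delta x_0$, with total failure probability $\delta_0/4$. The estimate for this cell is proportional to a vector $(y_0,y')$ within $6\delta$ of $\bar u_j$. Then $y_0\ge1/2$ and $\|y'-y_0\mu_j\|\le6\sqrt2\,\delta$, so $\|y'/y_0-\mu_j\|\le17\delta$.

The tree takes $R_0+1$ rounds, and decoding and hashing take one more. The running time was bounded in Section~\ref{sec:impl}. This proves Theorem~\ref{thm:list}. \qed

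\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The map $\theta\mapsto\theta-\nabla F^j(\theta)/L$ fixes $\theta_j^*$ and is $(1-1/\kappa)$-Lipschitz. It sends the unit ball into the ball of radius $3$, so Theorem~\ref{thm:list} applies to each call. As $T$ is constant, there are $k^{O(1)}$ calls and $|\Theta_T|\le k^{O(1)}$. With $\delta_0=k^{-O(1)}$, all calls succeed with probability at least $1-1/(2k)$. Projection onto the unit ball does not increase the distance to $\theta_j^*$, so
\[
\operatorname{dist}(\theta_j^*,\Theta_q)\le(1-1/\kappa)\operatorname{dist}(\theta_j^*,\Theta_{q-1})+51\delta .
\]
Hence $\operatorname{dist}(\theta_j^*,\Theta_T)\le(1-1/\kappa)^T+51\kappa\delta\le\varepsilon_0$ for every $j$.

Use median-of-means with blocks of size $\lceil4v^2/(L\varepsilon_0)^2\rceil$. By Chebyshev's and Hoeffding's inequalities, each estimate has error at most $L\varepsilon_0$ except with probability $e^{-\Omega(n)}$. Since $n\ge Csk^{1/s}\ge C\log k$, all estimates on a machine are this accurate with probability at least $1-1/(10k)$.

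Such a machine in cluster $j$ approves every candidate within $\varepsilon_0$ of $\theta_j^*$, where the gradient has norm at most $L\varepsilon_0$. If instead $\|\theta-\theta_j^*\|>\varepsilon$, take $\theta'\in\Theta_T$ within $\varepsilon_0$ of $\theta_j^*$. Strong convexity gives
\[
\frac{\ip{\nabla F^j(\theta)}{\theta-\theta'}}{\|\theta-\theta'\|}\ge\lambda\|\theta-\theta'\|-\|\nabla F^j(\theta')\|\ge\lambda(\varepsilon-\varepsilon_0)-L\varepsilon_0>3L\varepsilon_0,
\]
so $\theta$ is not approved.

A candidate within $\varepsilon_0$ of some minimizer therefore has approval rate at least $0.9/k$. A candidate farther than $\varepsilon$ from all minimizers has rate at most $0.1/k$. Estimate all rates to accuracy $1/(4k)$, with failure probability $1/(2k)$. The survivors then form one nonempty group per cluster. Each group has diameter at most $2\Delta/5$, and different groups are at least $3\Delta/5$ apart. FCJ outputs one member of each. \qed

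\section{Proof of Theorems~\ref{thm:lin} and~\ref{thm:sc}}\label{app:lower}

We assume~\eqref{eq:cond}, with $T=1$ for Theorem~\ref{thm:lin}. It implies $n\ge\log k\ge10^4ArT$. Put $B=nb$, $M=2B^3$ and $N=B^5$.

\subsection{A Hiding Lemma}
For a distribution $\nu$ on unit vectors, let $P_\nu$ be the law of $n$ points from the linear model with $\sigma=1$ and a common parameter $\theta\sim\nu$. Under the \emph{null} law, $x\sim\cN(0,I)$ and $y\sim\cN(0,2)$ are independent. Norms and inner products of functions refer to the null law.

Under parameter $\theta$, the pair $(\ip{\theta}{x},y/\sqrt2)$ is standard bivariate normal with correlation $2^{-1/2}$. By Mehler's formula, the likelihood ratio of one point is $\sum_q2^{-q/2}h_q(\ip{\theta}{x})h_q(y/\sqrt2)$, where the $h_q$ are the orthonormal Hermite polynomials. Multiplying over the $n$ points gives the likelihood ratio $\mathcal L_\theta=\sum_q\mathcal L_{\theta,q}$. Here $\mathcal L_{\theta,q}$ is a polynomial of degree at most $2q$ in the data, and
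\[
\ip{\mathcal L_{\theta,q}}{\mathcal L_{\theta',q'}}=\mathbf 1\{q=q'\}\,c_q\ip{\theta}{\theta'}^q,\qquad\sum_qc_qx^q=(1-x/2)^{-n}.
\]
In particular, $c_q\le n^q$, $\sum_qc_q(3/2)^q=4^n$ and $0<\ip{\mathcal L_\theta}{\mathcal L_{\theta'}}\le2^n$.

Let $\mathcal R$ be a fixed channel of leakage at most $b$. Let $P,P'$ be random data laws whose likelihood ratios differ by $G$. Then
\begin{equation}\label{eq:dual}
2\,\E\,\TV(\mathcal RP,\mathcal RP')=\int\ip{G_o}{\psi_o}\,\pi(do),\qquad G_o:=\E\big[\operatorname{sign}(\ip{G}{\psi_o})\,G\big].
\end{equation}
If $\widetilde G$ is an independent copy of $G$, then $\|G_o\|_2^2\le\E|\ip{G}{\widetilde G}|$. By Jensen's inequality, $\int\psi_o(Z)^{1+1/b}\,d\pi\le(\int\psi_o(Z)^2\,d\pi)^{1/b}\le e$ for every $Z$. Hence
\begin{equation}\label{eq:psi}
\int\|\psi_o\|_2\,\pi(do)\le e^{b/2},\qquad\int\|\psi_o\|_{1+1/b}\,\pi(do)\le e .
\end{equation}

\begin{lemma}\label{lem:hide}
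Let $(\nu,\nu')$ be a random pair of distributions on unit vectors whose moments always agree up to degree $t$. Let $D\ge B^{16}$. Suppose that $\E\ip{\theta}{\widetilde\theta}^M\le(M/D)^{M/2}$ whenever $\theta$ is drawn from either member of the pair and $\widetilde\theta$ from either member of an independent copy. Then
\[
\E\,\TV(\mathcal RP_\nu,\mathcal RP_{\nu'})\le D^{-t/16}+e^{-n^2}.
\]
\end{lemma}

\begin{proof}
Expand $G=\int\mathcal L_\theta\,d(\nu-\nu')$ as above, and correspondingly $G_o=\sum_qG_{o,q}$. The $q$-th part of $G$ has squared norm $c_q\|\int\theta^{\otimes q}\,d(\nu-\nu')\|^2$, so $G_{o,q}=0$ for $q\le t$. For every $q$ we have $\|G_{o,q}\|_2^2\le4c_q\max\E|\ip{\theta}{\widetilde\theta}|^q$, where the maximum is over the four choices of members.

Gaussian hypercontractivity states that $\|X\|_{b+1}\le b^q\|X\|_2$ for a polynomial $X$ of degree at most $2q$~\citep{odonnell}. For $t<q\le M$ it gives
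\[
\|G_{o,q}\|_{b+1}\le2\big(b\,n^{1/2}(M/D)^{1/4}\big)^q\le2\big(B^3D^{-1/4}\big)^q\le2D^{-q/16}.
\]
By H\"older's inequality and~\eqref{eq:psi}, these terms contribute at most $4eD^{-(t+1)/16}\le D^{-t/16}$ to~\eqref{eq:dual}. The sum of the terms with $q>M$ has squared norm at most $4\sum_{q>M}c_q\le4^{n+1}(2/3)^M$. It contributes at most $e^{b/2}2^{n+1}(2/3)^{B^3}\le e^{-n^2}$.
\end{proof}

\subsection{The Instance}

\paragraph{Nested codes.}
Let $\Lambda=\log_2k$ and $W=\lceil300ArT\rceil$. Define
\[
\log_2D_\ell=\lceil16\log_2B\rceil\,W^{r-\ell}\ \ (0\le\ell\le r),\qquad t_\ell=\Big\lceil\frac{16(A+3)\Lambda}{\log_2D_{\ell-1}}\Big\rceil\ \ (\ell\in[r]),\qquad N'=\Big\lfloor\frac\Lambda{rT}\Big\rfloor .
\]
By~\eqref{eq:cond}, $D_0\le\sqrt k$ and $100r\le N'\le N$. Moreover,
\[
t_\ell\log_2D_\ell\le68A\Lambda/W\le N'/2,\qquad M\log_2D_0\le N/2 .
\]
At level $\ell$, divide $[D_0]$ into $D_\ell$ equal consecutive blocks. Let $\cB_\ell$ be the group, under coordinatewise multiplication, of sign vectors that are constant on these blocks. Thus $\cB_0\supset\dots\supset\cB_r$, and we let $\cB_{r+1}$ be the trivial group.

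Draw $N$ independent uniform elements of each of $\cB_0,\dots,\cB_r$. Let $\cG_\ell$ be the group generated by those of level $\ell$, and for $\ell\ge1$ let $\cC_\ell$ be generated by the first $N'$ of them. With positive probability, all of the following hold.
\begin{enumerate}
\item The $D_\ell$ block signs of a uniform element of $\cC_\ell$ are uniform and $t_\ell$-wise independent.
\item The $D_\ell$ block signs of a uniform element of $\cG_\ell$ are uniform and $M$-wise independent.
\item Every nonempty product of distinct generators has coordinate average at most $1/2$.
\end{enumerate}
Indeed, the first property fails only if the parity of some nonempty set of at most $t_\ell$ blocks is $+1$ on all $N'$ generators. This has probability at most $D_\ell^{t_\ell}2^{-N'}\le2^{-N'/2}$ per level. Likewise, the second fails with probability at most $2^{-N/2}$ per level. A product whose lowest level is $\ell$ is uniform on $\cB_\ell$. So the third fails with probability at most $2^{(r+1)N}e^{-D_r/8}$, by Hoeffding's inequality. These probabilities sum to less than one.

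Fix such generators and reveal them to the protocol. By the third property they are independent in the group, and the \emph{codewords} $\cG=D_0^{-1/2}\cG_0\cG_1\cdots\cG_r$ are unit vectors with pairwise distances at least one.

\paragraph{Clusters and data.}
The instance is determined by independent uniform \emph{secrets} $\xi_{i,\ell}\in\cG_\ell$, for stages $i\in[T]$ and levels $0\le\ell\le r$. We order the secrets lexicographically. A cluster is a choice of indices $c_{i,\ell}\in\cC_\ell$ for $i\in[T]$ and $\ell\in[r]$. There are $2^{rTN'}\le k$ clusters, and they have equal weights. A cluster has the codewords
\[
w_i=D_0^{-1/2}\,\xi_{i,0}\prod_{\ell=1}^r\xi_{i,\ell}\,c_{i,\ell}\in\cG,\qquad i\in[T].
\]
For Theorem~\ref{thm:lin}, we take the linear model with parameter $w_1$, padded with zeros.

For Theorem~\ref{thm:sc}, a data point $z$ consists of independent pairs $(x_{i,a},y_{i,a})\in\R^{D_0}\times\R$, one for each stage $i$ and each \emph{address} $a$. Stage $1$ has a single address, called $w_0$. At later stages the addresses are the elements of $\cG$. The pair at $(i,w_{i-1})$ follows the linear model with parameter $w_i$ and $\sigma=1$. All other pairs follow the null law.

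\paragraph{The loss.}
Write $\theta=(\theta_1,\dots,\theta_T,\theta_{\rm rest})$ with $\theta_i\in\R^{D_0}$, which is possible since $TD_0\le k\le d$. Let $\chi(p)=\chi_0(\|p\|^2)$, where $\chi_0$ is a fixed smooth function such that $\chi=1$ for $\|p\|\le1/4$ and $\chi=0$ for $\|p\|\ge1/3$. Define
\[
H_{a,w}(p,p')=\chi(p-a)\,\chi(p')\,\ip{w}{p'},
\]
with the first factor omitted at stage $1$. This function is linear in $w$. Its gradient and Hessian in $(p,p')$ have norm at most $C_1\|w\|$, for a universal $C_1>1$. Let $c_*=1/(4C_1)$ and $s_i=c_*^i$, and set
\[
f(\theta;z)=\tfrac12\|\theta\|^2-c_*\sum_{i=1}^T\sum_as_{i-1}^2\,H_{a,\,y_{i,a}x_{i,a}}\Big(\frac{\theta_{i-1}}{s_{i-1}},\frac{\theta_i}{s_{i-1}}\Big).
\]
In the population loss only the terms $H_{w_{i-1},w_i}$ remain. Each block of $\theta$ occurs in at most two of them, so the Hessian is within $2c_*C_1=1/2$ of $I$. At $\theta^*=(s_1w_1,\dots,s_Tw_T,0)$, all cutoffs in these terms are locally equal to one, and the gradient vanishes. The minimizers therefore have norm at most one and separation at least $s_T=\Delta$.

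At any $\theta$, at most one address per stage contributes to $\nabla f$. Its contribution is a linear map of norm at most $C_1s_i$ applied to $y_{i,a}x_{i,a}$, a vector with covariance at most $3I$. The gradient covariance is thus at most $3C_1^2\sum_is_i^2\,I\preceq I$. So Assumption~\ref{asm} holds.

\subsection{One Secret per Round}
Let $P$ be the law of a machine's data, given the secrets. For $i\in[T]$ and $h\in[r+1]$, define a hybrid law $P_{i,h}$ as follows. Stages before $i$ are as in $P$. Stages after $i$ are null. At stage $i$, the parameter $w_i$ is replaced by
\[
D_0^{-1/2}\,\xi_{i,0}\Big(\prod_{\ell=1}^{h-1}\xi_{i,\ell}\,c_{i,\ell}\Big)\gamma_h,
\]
where the machine draws $\gamma_h$ uniformly from $\cB_h$. The law $P_{i,h}$ depends only on the secrets up to $\xi_{i,h-1}$.

\begin{lemma}\label{lem:hybrid}
Let $h\in[r]$, and let $\mathcal R$ be a channel of leakage at most $b$ that depends only on independent randomness and on the secrets strictly before $\xi_{i,h-1}$. Then $\E\,\TV(\mathcal RP_{i,h},\mathcal RP)\le3r\,k^{-A-3}$.
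\end{lemma}

\begin{proof}
We pass through $P_{i,h},P_{i,h+1},\dots,P_{i,r+1},P$. By convexity of total variation, in each comparison we may condition on any indices and data of the machine that have the same joint law on both sides. Fixing part of a channel's input does not increase its leakage.

\paragraph{From $P_{i,\ell}$ to $P_{i,\ell+1}$, for $h\le\ell\le r$.}
Condition on $\mathcal R$, on the secrets strictly before $\xi_{i,\ell-1}$, on the indices of earlier stages, on $c_{i,1},\dots,c_{i,\ell-1}$, and on all pairs other than those at $(i,w_{i-1})$. What remains are $n$ regression points. For a fixed sign vector $\varphi$, their parameter is $D_0^{-1/2}\varphi\,\xi_{i,\ell-1}X$, where $X=\gamma_\ell$ on one side and $X=\xi_{i,\ell}\,c_{i,\ell}\,\gamma_{\ell+1}$ on the other.

For all values of the secrets, both versions of $X$ lie in $\cB_\ell$ and have uniform, $t_\ell$-wise independent block signs. So the two parameter laws have the same moments up to degree $t_\ell$. Now take two independent copies, each with its own $\xi_{i,\ell-1}$ and $\xi_{i,\ell}$. In the inner product of their parameters $\varphi$ cancels, leaving an average of $D_{\ell-1}$ uniform, $M$-wise independent signs. Its $M$-th moment is at most $(M/D_{\ell-1})^{M/2}$. Lemma~\ref{lem:hide} bounds this step by
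\[
D_{\ell-1}^{-t_\ell/16}+e^{-n^2}\le k^{-A-3}+e^{-n^2}.
\]

\paragraph{From $P_{i,r+1}$ to $P$.}
The two laws coincide if $i=T$. Otherwise, condition on $\mathcal R$, on the secrets strictly before $\xi_{i,r}$, and on the indices and data of earlier stages. Let $\mathcal L^{(l)}$ be the likelihood ratio $\mathcal L_{w_l}$ evaluated on the pairs at $(l,w_{l-1})$. The likelihood ratios of the two laws differ by
\[
G=\E_c\Big[\mathcal L^{(i)}\Big(\prod_{l>i}\mathcal L^{(l)}-1\Big)\Big].
\]
For an independent copy, $\ip{G}{\widetilde G}$ is the average over both sets of indices of
\[
\ip{\mathcal L^{(i)}}{\widetilde{\mathcal L}^{(i)}}\Big(\prod_{l>i}\ip{\mathcal L^{(l)}}{\widetilde{\mathcal L}^{(l)}}-1\Big).
\]
This is at most $2^{nT}$ in absolute value. Likelihood ratios at different addresses have inner product one, so it vanishes unless $w_l=\widetilde w_l$ for some $l\ge i$. That event has probability at most $T2^{-N}$, because each $\xi_{l,r}$ is uniform on $2^N$ elements. By~\eqref{eq:dual} and~\eqref{eq:psi}, this step costs at most $e^{b/2}(T2^{nT-N})^{1/2}\le e^{-n^2}$.

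Summing the steps and using $e^{-n^2}\le k^{-A-3}$ proves the lemma.
\end{proof}

Consider an \emph{ideal} execution in which the machines of round $(i-1)r+h$ draw their data from $P_{i,h}$, for $i\in[T]$ and $h\in[r]$. By induction, the requests made in that round depend only on independent randomness and on the secrets strictly before $\xi_{i,h-1}$. Lemma~\ref{lem:hybrid} therefore applies to them.

Given the secrets and the history, the distance between the real and ideal outcomes of a round is at most the sum of the distances for the individual channels. This also holds for an aggregation round. There we replace one machine at a time and note that the aggregate is a randomized function of that machine's $\phi(Z)+\cN(0,I/b)$. So the two executions can be coupled to agree, except with probability
\[
rT\cdot k^A\cdot3r\,k^{-A-3}\le\frac1{2k}.
\]

The ideal output is independent of $\xi_{T,r}$, even given the other secrets. Suppose that an output $\widehat\theta$ is at distance less than $\Delta/2$ from a cluster's minimizer. Then $\widehat\theta_T/s_T$ (or $\widehat\theta$ itself in the linear model) is at distance less than $1/2$ from that cluster's $w_T$. At most one codeword is this close to a given vector, and $w_T$ equals a given codeword with probability at most $2^{-N}$. A union bound over outputs and clusters gives $k^{A+1}2^{-N}\le1/(2k)$. This proves both theorems. \qed

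\section{Proof of Corollaries~\ref{cor:lin} and~\ref{cor:sc}}\label{app:cor}

\paragraph{Upper bounds.}
Let $C$ be the constant of Theorem~\ref{thm:upper} for $\varepsilon=\Delta/5$. If $n\ge\log^2k$, take $s=\lceil4C\Gamma\rceil$. For large $k$ we have $s\le\log k$ and $Csk^{C/s}\le Cn^{1/4}\log k\le n$. If $n<\log^2k$, take $s=\lfloor\log k\rfloor$, which is admissible when $C'\ge Ce^{2C}$. In both cases $\log s=(1+o(1))\log\Gamma$, so FCJ takes $(1+o(1))T\rho(\Gamma)$ rounds. Here $T=1$ for the linear model, and $T=O(\log(1/\Delta))$ in Corollary~\ref{cor:sc}.

\paragraph{Lower bounds.}
Take $T=1$ for the linear model, and $T=\lfloor\log\Delta/\log c_*\rfloor$ for Corollary~\ref{cor:sc}. Let
\[
r=\Big\lfloor\frac{\log(\Gamma/2)}{\log(2\cdot10^4AT\log\Gamma)}\Big\rfloor=(1-o(1))\rho(\Gamma).
\]
Since $r\le\log\Gamma$ and $\log(nb)\le2\log n$, condition~\eqref{eq:cond} holds. The instances of Theorems~\ref{thm:lin} and~\ref{thm:sc} have separation at least $\Delta$, so more than $rT$ rounds are necessary. \qed

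\end{document}
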